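# PRESCRIBING THE LIMIT POINTS AND THE GENERALIZED CRITICAL POINTS OF THE ABSTRACT EPSILON-DESCENT ALGORITHM

Claude

*Autonomous unpublished manuscript*

**Abstract.** Given a continuous function on a real Hilbert space, every accumulation point of the abstract generalized epsilon-descent algorithm is known to be a generalized limiting critical point. We ask how these two kinds of points are related to each other and to the usual limiting critical points. For continuous, coercive and weakly lower semicontinuous functions on a separable infinite-dimensional Hilbert space we give a complete answer. The limiting critical points form a nonempty $F_\sigma$ set, the possible strong accumulation points form a closed set containing it, the generalized critical points form an $F_\sigma$ set containing both, and every such triple occurs. The description extends to all transfinite iterates of the generalized subdifferential. It rests on a realization theorem: on such a space, the limiting subgradients of norm at most $R$ of a continuous function can form any set-valued map with a norm $\times$ weak $F_\sigma$ graph. We also construct a Fréchet differentiable Kurdyka–Łojasiewicz function for which an error-free descent sequence, based on limiting subgradients, converges linearly to a point that is neither limiting critical nor Clarke critical.

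**Mathematics Subject Classification.** 49J52, 90C26, 46B10.

**Keywords.** Nonsmooth optimization, descent methods, limiting subdifferential, generalized critical point, weak sequential closure.

## 1. Introduction

A convergence theorem for a nonconvex method usually concludes that the limit points are critical. In infinite dimensions the strength of this conclusion depends on the subdifferential, because the operation of taking weak limits of sequences is not idempotent.

Attouch *et al.* [1] studied descent methods in $\mathbb R^n$ through two abstract conditions, and Frankel *et al.* [10] carried this approach over to Hilbert spaces. Castillo Ventura and Papa Quiroz [7] allowed scalar errors in both conditions. Their sequences satisfy

$$g(x^{k+1})+\theta\|x^{k+1}-x^k\|^2\le g(x^k)+\epsilon_{k+1},\tag{1}$$

$$v^{k+1}\in\partial_{\epsilon_{k+1}}g(x^{k+1}),\qquad \|v^{k+1}\|\le\kappa\|x^{k+1}-x^k\|+\beta_{k+1},\tag{2}$$

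with $\sum_k\epsilon_k<\infty$ and $\beta_k\to0$. For continuous $g$, they proved that each accumulation point $\bar x$ satisfies $0\in\bar\partial g(\bar x)$. Here $\bar\partial g$ is the *generalized limit subdifferential*, introduced in finite dimensions by Papa Quiroz *et al.* [16]. Its elements are weak limits of vectors which are already weak limits.

This leads to our question. *Which sets can be, for one function, the limiting critical points, the possible accumulation points of the algorithm, and the generalized critical points?* One may also take weak limits again and ask when this process stops.

It is known that one passage to the limit need not produce a closed object. Borwein *et al.* [5] exhibited a set whose sequential normal cone is not norm closed; see also Fitzpatrick's example in [14, Ex. 1.7], and Mehlitz and Wachsmuth [13, Ex. 5.6]. For locally Lipschitz functions on a Hilbert space, the limiting subdifferential does have a sequentially closed graph [4, 14]. These works do not describe which sets can occur in general.

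On the other hand, Borwein *et al.* [6] and Daniilidis *et al.* [8] constructed functions with prescribed or very rich subdifferentials, and Daniilidis and Drusvyatskiy [9] constructed subgradient sequences that miss the critical set. Their functions are locally Lipschitz, and for such functions the three sets in our question coincide.

Let $H$ be a separable infinite-dimensional Hilbert space. We prove the following results, which to our knowledge are new.

(a) The limiting subgradients of norm at most $R$ of a continuous function on $H$ can be prescribed at all points simultaneously. The only constraint is that their graph be $F_\sigma$ in the norm $\times$ weak topology (Thm. 4.2).

(b) For continuous, coercive and weakly lower semicontinuous functions, we characterize the three sets above jointly with the critical sets of all transfinite iterates of the subdifferential (Thm. 5.1). In particular, every point of $H$ can be the limit of an error-free descent sequence although there is only one limiting critical point.

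(c) The iteration of the subdifferential of a continuous function always stops at a countable ordinal, but this ordinal can be arbitrarily large (Prop. 3.2 and Cor. 5.1).

(d) The Kurdyka–Łojasiewicz (KL) inequality does not allow one to replace $\bar\partial g$ by $\partial g$ in the theorem of [7], even without errors (Thm. 6.1). As a consequence, a criticality statement in [10] needs an additional hypothesis in infinite dimensions.

Each function in these results is a linear or quadratic function plus a perturbation whose modulus of continuity can be arbitrarily close to a Lipschitz one.

Section 2 collects the tools, and Section 3 gives the necessary conditions. Section 4 contains the main construction. We characterize the critical sets in Section 5, treat the KL case in Section 6, and conclude in Section 7.

## 2. Basic concepts

Throughout, $H$ is a separable real Hilbert space and $g:H\to\mathbb R$ is continuous. We write $\mathbb B$ for the closed unit ball and $B(x,r)$ for open balls. Topological terms, including the closure $\operatorname{cl}$ and accumulation points, refer to the norm unless stated otherwise.

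A set-valued map is identified with its graph $S\subset H\times H$. Thus $S(x)=\{w:(x,w)\in S\}$ and $\operatorname{dom}S=\{x:S(x)\ne\emptyset\}$. The letters $\alpha,\gamma,\lambda,\xi$ denote countable ordinals. An ordinal is *nonlimit* if it is zero or a successor.

### 2.1. Derived sets

**Definition 2.1.** The *derived set* of $S\subset H\times H$ is

$$S'=\{(x,w):\ \exists (x_l,w_l)\in S,\ x_l\to x,\ w_l\rightharpoonup w\}.$$

We put $S^{(0)}=S$, $S^{(\alpha+1)}=(S^{(\alpha)})'$, and $S^{(\lambda)}=\bigcup_{\alpha<\lambda}S^{(\alpha)}$ for limit $\lambda$. The set $S$ is *sw-closed* if $S'=S$. It is *$\sigma$-closed* if it is a countable union of sw-closed sets. For $A\subset H$, the set $A'$ consists of the weak limits of sequences in $A$, and $A^{(\alpha)}$ is defined in the same way.

Clearly $S\subset\operatorname{cl}S\subset S'$ and $(S\cup T)'=S'\cup T'$. In the norm $\times$ weak topology, each $H\times m\mathbb B$ is closed, separable and metrizable. Hence the $\sigma$-closed sets are exactly the $F_\sigma$ sets of this topology.

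The next lemma is classical in the theory of derived sets; see [15] for the history.

**Lemma 2.1.** *For every $S\subset H\times H$ and $\alpha\ge1$, the set $S^{(\alpha)}$ is $\sigma$-closed. Moreover, $S^{(\lambda+1)}=S^{(\lambda)}$ for some countable $\lambda$.*

*Proof.* Let $C_m(S)$ be the norm $\times$ weak closure of $S\cap(H\times m\mathbb B)$. Weakly convergent sequences are bounded, so $S'=\bigcup_m C_m(S)$. This gives the first assertion.

In a separable metrizable space, an increasing family of closed sets indexed by the countable ordinals is eventually constant, since its union has a countable dense subset. Applying this to $C_m(S^{(\alpha)})$ for each $m$ gives the second assertion. □

### 2.2. Subdifferentials

**Definition 2.2** ([7, Def. 2.5]; see also [12, 14])**.** For $\epsilon\ge0$, let

$$\hat\partial_\epsilon g(x)=\Big\{w:\ \liminf_{y\to x}\frac{g(y)-g(x)-\langle w,y-x\rangle}{\|y-x\|}\ge-\epsilon\Big\},\qquad \partial_\epsilon g=(\hat\partial_\epsilon g)'.$$

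For $\epsilon=0$ these are the Fréchet subdifferential $\hat\partial g$ and the limiting subdifferential $\partial g$. The generalized limit subdifferential is

$$\bar\partial g(x)=\{w:\ \exists x_l\to x,\ \epsilon_l\to0,\ w_l\in\partial_{\epsilon_l}g(x_l),\ w_l\rightharpoonup w\}.$$

We also write $\hat\partial^+g(x)=-\hat\partial(-g)(x)$.

The usual requirement $g(x_l)\to g(x)$ is automatic here, because $g$ is continuous.

**Proposition 2.1** (Fuzzy sum rule, [14, Thm. 2.33])**.** *Let $\psi$ be lower semicontinuous, let $\varphi$ be $\ell$-Lipschitz, and let $x_0$ be a local minimizer of $\psi+\varphi$ with finite value. For all $r,\eta>0$ there are $x\in B(x_0,r)$ and $w\in\hat\partial\psi(x)$ with $\|w\|\le\ell+\eta$.*

**Proposition 2.2** ([14, Thms. 2.38 and 3.57])**.** *The Clarke subdifferential $\partial^\circ g(x)$ is the closed convex hull of $\partial g(x)+\partial^\infty g(x)$. Here $\partial^\infty g(x)$ is the set of weak limits of sequences $t_lz_l$ with $t_l\downarrow0$, $z_l\in\hat\partial g(y_l)$ and $y_l\to x$.*

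The following two lemmas are standard. We include the short proofs.

**Lemma 2.2.** *Let $a,z\in H$ and $r,\eta>0$. Suppose that $g(y)-g(a)-\langle z,y-a\rangle\ge-\eta r$ for all $y\in a+r\mathbb B$. Then there is $(x,w)\in\hat\partial g$ with $\|x-a\|\le r$ and $\|w-z\|\le3\eta$.*

*Proof.* Put $\psi=g-\langle z,\cdot\rangle$. Ekeland's principle gives $x_0$ with $\|x_0-a\|\le r/2$ which minimizes $\psi+2\eta\|\cdot-x_0\|$ on $a+r\mathbb B$. Apply Proposition 2.1 with radius $r/2$, and use $\hat\partial\psi(x)=\hat\partial g(x)-z$. □

**Lemma 2.3.**

(i) *$\partial g(x)\subset\partial_\epsilon g(x)\subset\partial g(x)+3\epsilon\mathbb B$.*

(ii) *If continuous functions $g_n$ converge uniformly to $g$, then $\hat\partial g\subset\operatorname{cl}\bigcup_n\hat\partial g_n$.*

*Proof.* (i) The first inclusion is clear. Let $x_l\to x$, $v_l\in\hat\partial_\epsilon g(x_l)$ and $v_l\rightharpoonup v$. Lemma 2.2, with $\eta=\epsilon+1/l$ and a small $r\le1/l$, gives $(y_l,w_l)\in\hat\partial g$ with $y_l\to x$ and $\|w_l-v_l\|\le3\epsilon+3/l$. Along a subsequence, $w_l-v_l\rightharpoonup q\in3\epsilon\mathbb B$. Thus $v+q\in\partial g(x)$.

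(ii) Let $z\in\hat\partial g(a)$ and $\eta>0$. Choose $r\in(0,\eta)$ such that $g(y)-g(a)-\langle z,y-a\rangle\ge-\eta r/2$ on $a+r\mathbb B$. Choose $n$ with $\sup|g_n-g|\le\eta r/4$, and apply Lemma 2.2 to $g_n$. □

## 3. The abstract algorithm and its critical sets

**Definition 3.1.** A *run* is an infinite sequence $\{x^k\}$ satisfying (1) and (2) for some $\theta,\kappa>0$ and some nonnegative errors with $\sum_k\epsilon_k<\infty$ and $\beta_k\to0$. It is *exact* if all the errors are zero. We denote by $L(g)$ the set of all accumulation points of all runs.

As usual in asymptotic analysis, we disregard the stopping test of [7, Algorithm 1]; see, however, Remarks 5.1 and 6.1.

**Definition 3.2.** We put $\partial^{(\alpha)}g=(\partial g)^{(\alpha)}$ and $Z_\alpha(g)=\{x:0\in\partial^{(\alpha)}g(x)\}$.

Thus $Z_0(g)$ is the set of limiting critical points. The next result shows that $Z_1(g)$ is the set of generalized critical points.

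**Proposition 3.1.** *We have $\bar\partial g=\partial^{(1)}g$ and $L(g)=\{x:(x,0)\in\operatorname{cl}\partial g\}$.*

*Proof.* The first equality follows from Lemma 2.3(i).

Suppose that a run accumulates at $x$. We argue as in [7, Sect. 5]. The numbers $s_k=g(x^k)+\sum_{j>k}\epsilon_j$ satisfy

$$s_{k+1}+\theta\|x^{k+1}-x^k\|^2\le s_k$$

and have a convergent subsequence. Hence $\|x^{k+1}-x^k\|\to0$, and $v^k\to0$ by (2). Lemma 2.3(i) gives $\operatorname{dist}(0,\partial g(x^k))\to0$, so $(x,0)\in\operatorname{cl}\partial g$.

Conversely, let $(x^k,v^k)\in\partial g$ converge to $(x,0)$. Passing to a subsequence, assume that $\|x^k-x\|+|g(x^k)-g(x)|\le2^{-k}$. Then $\{x^k\}$ is a run with $\theta=\kappa=1$, $\beta_k=\|v^k\|$ and $\epsilon_{k+1}=|g(x^{k+1})-g(x^k)|+\|x^{k+1}-x^k\|^2$. □

**Proposition 3.2.** *Each $\partial^{(\alpha)}g$ is $\sigma$-closed, and this family is constant from some countable ordinal on. The sets $Z_\alpha=Z_\alpha(g)$ and $L=L(g)$ satisfy:*

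(C1) *each $Z_\alpha$ is an $F_\sigma$ set;*

(C2) *$\operatorname{cl}Z_\alpha\subset Z_{\alpha+1}$ for all $\alpha$, and $Z_\lambda=\bigcup_{\alpha<\lambda}Z_\alpha$ for limit $\lambda$;*

(C3) *$L$ is closed and $Z_0\subset L\subset Z_1$.*

*If $\dim H<\infty$ or $g$ is locally Lipschitz, then $\partial^{(\alpha)}g=\partial g$ for all $\alpha$, and all these sets coincide.*

*Proof.* Since $\partial g=(\hat\partial g)'$, the first assertion and (C1) follow from Lemma 2.1. Condition (C2) follows from Definition 2.1, and (C3) from Proposition 3.1.

If $\dim H<\infty$, then $\partial g=\operatorname{cl}\hat\partial g$ is sw-closed. If $g$ is $m$-Lipschitz on an open set, then over that set $\partial g$ coincides with the sw-closed set $C_m(\hat\partial g)$. So $(\partial g)'=\partial g$ in both cases. □

## 4. Functions with a prescribed limiting subdifferential

From now on, **$H$ is infinite-dimensional**. We fix a nondecreasing function $\mu:(0,\infty)\to(0,\infty)$ such that

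$$\mu(t)/t\to\infty\quad\text{as }t\downarrow0.$$

An example is $\mu(t)=t(1+|\log t|)$.

**Definition 4.1.** Let $U\subset H$ be open and dense. A *$U$-perturbation* is a continuous and weakly lower semicontinuous function $h:H\to\mathbb R$ such that, for all $x\ne y$,

$$|h(x)|\le\min\{1,\operatorname{dist}(x,H\setminus U)^2\},\qquad |h(x)-h(y)|\le\mu(\|x-y\|).\tag{3}$$

The distance to the empty set is $+\infty$.

### 4.1. Moving the gradient along a path

The nesting of bumps in the next lemma is a device from the study of ranges of gradients [2, 3]. We choose bumps which are also weakly lower semicontinuous.

**Lemma 4.1.** *Let $P\subset H$ be a polygonal path from $0$ to $z$, and let $\delta>0$. There is a weakly lower semicontinuous $C^\infty$ function $b$, vanishing outside $\mathbb B$, such that $\nabla b(0)=z$ and $\nabla b(H)\subset P+\delta\mathbb B$. In particular, $b$ is Lipschitz and bounded.*

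*Proof.* Take a nonincreasing $C^\infty$ function $\chi$ with $\chi=1$ on $(-\infty,1/4]$ and $\chi=0$ on $[1,\infty)$. For $q\in H$, put

$$\varphi_q(x)=\chi(\|x\|^2)\big(\langle q,x\rangle-\|q\|\big).$$

Then $\nabla\varphi_q=q$ on $\frac12\mathbb B$, and $\|\nabla\varphi_q\|\le c\|q\|$ on $H$, where $c=1+4\sup|\chi'|$. Also,

$$-\varphi_q(x)=\chi(\|x\|^2)\max\{\|q\|-\langle q,x\rangle,0\}$$

is a product of nonnegative weakly upper semicontinuous functions. Hence $\varphi_q$ is weakly lower semicontinuous.

Choose points $0=z_0,z_1,\dots,z_N=z$ of $P$ with $c\|z_{j+1}-z_j\|\le\delta$, and set

$$b(x)=\sum_{j=0}^{N-1}2^{-j}\varphi_{z_{j+1}-z_j}(2^jx).$$

Suppose that $2^{-j-1}<\|x\|\le2^{-j}$ with $0\le j<N$. The gradients of the terms with index less than $j$ add up to $z_j$, and those with index greater than $j$ vanish. Thus $\|\nabla b(x)-z_j\|\le\delta$. Finally, $\nabla b=z$ on $2^{-N}\mathbb B$, and $b=0$ outside $\mathbb B$. □

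**Proposition 4.1.** *Let $f\in C^1(H)$ and let $U$ be open and dense. Let $\Omega\subset U\times H$ be an open set such that $\Omega(x)$ is connected and contains $\nabla f(x)$ for every $x\in U$. Let $(a_n,z_n)\in\Omega$ for $n\ge1$.*

*Then there is a $U$-perturbation $h=\sum_n b_n$, where $b_n$ is $C^\infty$ and vanishes outside $B(a_n,1/n)$, such that $g=f+h$ satisfies:*

(i) *$\hat\partial g\cup\hat\partial^+g\subset\operatorname{cl}\Omega$;*

(ii) *for each $n$ there is $(x,w)\in\hat\partial g$ with $\|x-a_n\|\le1/n$ and $\|w-z_n\|\le3/n$.*

*Proof.* Put $g_0=f$. We construct $C^1$ functions $g_n=g_{n-1}+b_n$ and numbers $r_n>0$, maintaining the condition

$$\nabla g_n(x)\in\Omega(x)\qquad\text{for all }x\in U.\tag{4}$$

Suppose that $g_{n-1}$ and $r_1,\dots,r_{n-1}$ are given, and let $v=\nabla g_{n-1}(a_n)$. The open connected set $\Omega(a_n)$ contains a polygonal path $P$ from $v$ to $z_n$. Since $\{a_n\}\times P$ is compact, there is $\delta>0$ with

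$$B(a_n,\delta)\times(P+2\delta\mathbb B)\subset\Omega.$$

Let $b$ be given by Lemma 4.1 for the path $P-v$ and this $\delta$. Let $\ell$ be a Lipschitz constant of $b$, and choose $t_0>0$ such that $\ell t\le2^{-n}\mu(t)$ for $0<t\le t_0$. Put

$$b_n(x)=\rho\, b\big((x-a_n)/\rho\big).$$

We take $0<\rho<\min\{\delta/2,1/n\}$ so small that $\|\nabla g_{n-1}-v\|\le\delta$ on $a_n+\rho\mathbb B$ and

$$\sup|b_n|\le2^{-n}\min\Big\{1,\ \frac{\delta^2}4,\ \frac{\mu(t_0)}2,\ \min_{1\le j<n}\frac{r_j}{4j}\Big\}.\tag{5}$$

On $a_n+\rho\mathbb B$ we have $\nabla g_n\in P+2\delta\mathbb B$, and elsewhere $\nabla g_n=\nabla g_{n-1}$. So (4) holds. Since $\nabla g_n(a_n)=z_n$, we can choose $r_n\in(0,1/n]$ such that

$$g_n(y)-g_n(a_n)-\langle z_n,y-a_n\rangle\ge-\frac{r_n}{2n}\qquad\text{on }a_n+r_n\mathbb B.\tag{6}$$

This completes the induction.

The function $b_n$ is $\ell$-Lipschitz, and its support is at distance at least $\delta/2$ from $H\setminus U$. By (5) and the choice of $t_0$, the function $2^nb_n$ satisfies both inequalities in (3). Therefore $h=\sum_nb_n$ converges uniformly and is a $U$-perturbation.

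By (4) and the density of $U$, the graph of each $\nabla g_n$ lies in $\operatorname{cl}\Omega$. Lemma 2.3(ii), applied to $g_n$ and to $-g_n$, gives (i).

By (5), $\sup|g-g_n|\le r_n/(4n)$. Hence (6) holds for $g$ with right-hand side $-r_n/n$, and Lemma 2.2 gives (ii). □

### 4.2. The realization theorem

We obtain a prescribed subgradient $w$ as a weak limit of approximate gradients $w+Mu_n$, where $\{u_n\}$ is orthonormal. The gradient must travel to these vectors, and the paths it follows could create unwanted weak limits. We avoid this by sending the connecting parts of the paths to infinity.

**Theorem 4.1.** *Let $f\in C^1(H)$, let $U$ be a dense open set on which $\nabla f\ne0$, and put*

$$J=\{(x,w):\ \langle w,\nabla f(x)\rangle\ge\tfrac12\|\nabla f(x)\|^2\}.$$

*Let $\Phi\subset H\times H$ be $\sigma$-closed and let $R>0$. There are a $U$-perturbation $h$ and a set $W\subset U\times(H\setminus R\mathbb B)$ such that, with $g=f+h$:*

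(i) *$\Phi^{(\alpha)}\subset\partial^{(\alpha)}g\subset\Phi^{(\alpha)}\cup J\cup W$ for every $\alpha\ge0$;*

(ii) *$\hat\partial g\cup\hat\partial^+g\subset J\cup W$;*

(iii) *$h$ is $C^\infty$ outside $\operatorname{cl}\operatorname{dom}\Phi$.*

*Proof.* The set $J$ is sw-closed because $\nabla f$ is continuous. If $\Phi=\emptyset$, take $h=0$ and $W=\emptyset$. Otherwise, write $\Phi=\bigcup_{m\ge1}K_m$ with each $K_m$ nonempty and sw-closed.

*Step 1: the paths.* Choose a countable dense subset $D_m$ of each $K_m$. Let $(x_n,w_n,m_n)_{n\ge1}$ list all triples $(x,w,m)$ with $(x,w)\in D_m$, each infinitely often. Put

$$R_n=R+1+m_n,\qquad M_n=R_n+n,$$

$$\Omega_0=\{(x,w)\in U\times H:\ \langle w,\nabla f(x)\rangle>\tfrac12\|\nabla f(x)\|^2\}.$$

The set $\Omega_0$ is open. For $x\in U$, the set $\Omega_0(x)$ is a half-space containing $\nabla f(x)$. We can therefore choose $a_n\in U$, $p_n\in H$ and $\rho_n\in(0,1/n]$ with

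$$\|a_n-x_n\|\le1/n,\qquad\|p_n\|\ge M_n,\qquad(a_n+\rho_n\mathbb B)\times\{p_n\}\subset\Omega_0.$$

Since $\dim H=\infty$, there is an orthonormal sequence $\{u_n\}$ with $u_n$ orthogonal to $p_n$ and $w_n$. Let $P_n$ be the polygonal path with successive vertices

$$p_n,\qquad p_n+M_nu_n,\qquad w_n+M_nu_n,\qquad w_n+R_nu_n.$$

Points of its first two segments have norm at least $M_n$. Points of its third segment have norm at least $R_n$. Define

$$W_n=(a_n+\rho_n\mathbb B)\times(P_n+\tfrac1n\mathbb B),\qquad W=\bigcup_nW_n.$$

Each $W_n$ is sw-closed. Since $R_n-1>R$, we have $W\subset U\times(H\setminus R\mathbb B)$.

*Step 2: $W$ is norm closed and $W'\subset W\cup\Phi$.* Let $(y_l,z_l)\in W_{n_l}$ with $y_l\to y$ and $z_l\rightharpoonup z$. If some index $n$ occurs infinitely often, then $(y,z)\in W_n$.

Otherwise $n_l\to\infty$. The sequence $\{z_l\}$ is bounded and $M_{n_l}\to\infty$. Hence, for large $l$, the point $z_l$ is within $1/n_l$ of the third segment:

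$$\|z_l-w_{n_l}-\tau_lu_{n_l}\|\le1/n_l,\qquad\tau_l\ge R_{n_l}.$$

In particular,

$$\|z_l\|\ge\langle z_l,u_{n_l}\rangle\ge\tau_l-1\ge R+m_{n_l}.\tag{7}$$

So $\{\tau_l\}$ and $\{m_{n_l}\}$ are bounded, and along a subsequence $m_{n_l}$ equals a fixed $m$. Since $u_{n_l}\rightharpoonup0$, we get $w_{n_l}\rightharpoonup z$. Also $x_{n_l}\to y$. Thus $(y,z)\in K_m\subset\Phi$.

If $z_l\to z$ in norm, this second case cannot occur, since then $\langle z_l,u_{n_l}\rangle\to0$, contrary to (7). Hence $W$ is norm closed.

*Step 3: the function.* Consider the open set

$$\Omega=\Omega_0\cup\bigcup_n\Big[B(a_n,\rho_n)\times\big(P_n+B(0,1/n)\big)\Big].$$

For $x\in U$, the set $\Omega(x)$ is connected. Indeed, each piece added to $\Omega_0(x)$ is connected and contains a point $p_n\in\Omega_0(x)$.

Apply Proposition 4.1 to $\Omega$ and the points $(a_n,w_n+R_nu_n)$. By Step 2, $\operatorname{cl}\Omega\subset J\cup W$, which proves (ii). The support of $b_n$ lies within distance $2/n$ of $\operatorname{dom}\Phi$. Therefore $\sum_nb_n$ is locally finite outside $\operatorname{cl}\operatorname{dom}\Phi$, which proves (iii).

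*Step 4: proof of (i).* Let $(x,w)\in K_m$. There are indices $n_l\to\infty$ with $m_{n_l}=m$ and $(x_{n_l},w_{n_l})\to(x,w)$. The numbers $R_{n_l}$ are constant, so

$$a_{n_l}\to x,\qquad w_{n_l}+R_{n_l}u_{n_l}\rightharpoonup w.$$

Proposition 4.1(ii) gives $(x,w)\in\partial g$. Thus $\Phi\subset\partial g$.

On the other hand, (ii) and Step 2 give

$$\partial g=(\hat\partial g)'\subset(J\cup W)'\subset\Phi\cup J\cup W.$$

This proves (i) for $\alpha=0$. The general case follows by transfinite induction, because $(\Phi^{(\alpha)}\cup J\cup W)'\subset\Phi^{(\alpha+1)}\cup J\cup W$. □

**Theorem 4.2.** *Let $H$ be separable and infinite-dimensional, let $R>0$, and let $\Phi\subset H\times R\mathbb B$. The following are equivalent:*

(i) *$\Phi$ is $F_\sigma$ in the norm $\times$ weak topology;*

(ii) *some continuous $g:H\to\mathbb R$ satisfies $\partial g(x)\cap R\mathbb B=\Phi(x)$ for all $x$;*

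(iii) *some continuous $g:H\to\mathbb R$ satisfies $\partial g(x)=\Phi(x)\cup(H\setminus R\mathbb B)$ for all $x$.*

*Proof.* Clearly (iii) implies (ii), and (ii) implies (i) by Proposition 3.2.

Assume (i). By separability, $H\setminus R\mathbb B$ is a countable union of closed half-spaces. Hence $\tilde\Phi=\Phi\cup\big(H\times(H\setminus R\mathbb B)\big)$ is $\sigma$-closed. Apply Theorem 4.1 to $\tilde\Phi$, with $U=H$ and $f=\langle p,\cdot\rangle$, where $\|p\|=4R$. Every $(x,w)\in J$ has $\|w\|\ge2R$. Thus $J\cup W\subset\tilde\Phi$, and $\partial g=\tilde\Phi$. □

## 5. Characterization of the critical sets

We need countable sets whose derived sets reach the origin at a prescribed stage. Tree constructions of this kind are known; see Humphreys and Simpson [11] and Ostrovskii [15]. We prove the version that we use.

**Lemma 5.1.** *For each nonlimit $\gamma$ there is a countable set $A_\gamma\subset H$ with the following properties for every $\alpha$: we have $0\in A_\gamma^{(\alpha)}$ if and only if $\alpha\ge\gamma$, and all nonzero elements of $A_\gamma^{(\alpha)}$ have norm at least $1$.*

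*Proof.* Let $\Sigma$ be the set of finite words in the positive integers, with empty word $o$. Fix an injection $c:\Sigma\to\{1,2,\dots\}$ and an orthonormal family $\{e_s\}_{s\in\Sigma}$. Define

$$q(o)=0,\qquad q(sn)=q(s)+c(s)e_{sn}.$$

Then $\|q(sn)\|\ge c(s)\ge1$, and $q(sn)\rightharpoonup q(s)$ as $n\to\infty$.

A bounded sequence of vectors $q(sn)$ involves only finitely many words $s$. So each bounded sequence in $q(\Sigma)$ has a subsequence which is either constant or of the form $q(sn_l)$ with $s$ fixed and $n_l\to\infty$. It follows that $q(X)'=q(X')$ for $X\subset\Sigma$, where

$$X'=X\cup\{s:\ sn\in X\text{ for infinitely many }n\}.$$

By induction, $q(X)^{(\alpha)}=q(X^{(\alpha)})$. It suffices to find $X_\gamma$ such that $o\in X_\gamma^{(\alpha)}$ exactly when $\alpha\ge\gamma$, and to set $A_\gamma=q(X_\gamma)$.

Take $X_0=\{o\}$. For $\gamma=\xi+1$, choose a nondecreasing sequence of nonlimit ordinals $\gamma_n$ with supremum $\xi$, and put

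$$X_\gamma=\{ns:\ n\ge1,\ s\in X_{\gamma_n}\}.$$

Induction on $\alpha$ shows that $ns\in X_\gamma^{(\alpha)}$ if and only if $s\in X_{\gamma_n}^{(\alpha)}$. Hence the one-letter word $n$ belongs to $X_\gamma^{(\alpha)}$ exactly when $\alpha\ge\gamma_n$. This holds for infinitely many $n$ exactly when $\alpha\ge\xi$. Thus $o$ first appears at stage $\xi+1$. □

We can now answer the question of the introduction.

**Theorem 5.1.** *Let $H$ be separable and infinite-dimensional. Let $L\subset H$, and let a set $Z_\alpha\subset H$ be given for each countable ordinal $\alpha$. The following are equivalent:*

(i) *there is a continuous, coercive and weakly lower semicontinuous $g:H\to\mathbb R$ with $L(g)=L$ and $Z_\alpha(g)=Z_\alpha$ for all $\alpha$;*

(ii) *$Z_0\neq\emptyset$, and conditions (C1)–(C3) hold.*

*Moreover, given $x^*\in Z_0$, the function in (i) can be chosen so that:*

(a) *$g-\frac12\|\cdot-x^*\|^2$ is bounded and has modulus of continuity $\mu$;*

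(b) *$x^*$ is the only minimizer of $g$ and the only point with $0\in\hat\partial g(x)$;*

(c) *for all $\theta,\kappa>0$, every point of $L$ is the limit of an exact run with these constants.*

*Proof.* A function as in (i) has a minimizer, so $Z_0(g)\ne\emptyset$. Thus (i) implies (ii) by Proposition 3.2. Now assume (ii). After a translation, $x^*=0$.

*Step 1: the set-valued map.* By (C2), the family $Z_\alpha$ is increasing. As in Lemma 2.1, there is a countable $\lambda$ with $\operatorname{cl}Z_\alpha=\operatorname{cl}Z_\lambda$ for $\alpha\ge\lambda$. Then (C2) gives $Z_\alpha=\operatorname{cl}Z_\lambda$ for all $\alpha\ge\lambda+1$.

Write each $Z_\gamma$, for nonlimit $\gamma\le\lambda+1$, as a countable union of closed sets. Listing these sets, we obtain closed sets $F_i$ and nonlimit ordinals $\gamma_i$, $i\ge1$, such that

$$Z_\alpha=\bigcup\{F_i:\ \gamma_i\le\alpha\}\qquad\text{for all }\alpha.$$

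Fix a unit vector $e$, and define

$$E=\bigcup_{m\ge1}\{y:\operatorname{dist}(y,L)\le1/m\}\times\{e/m\},\qquad \Phi_\alpha=E\cup\bigcup_{i\ge1}F_i\times\big(i\,A_{\gamma_i}^{(\alpha)}\big).$$

The set $\Phi=\Phi_0$ is $\sigma$-closed, because each $A_{\gamma_i}$ is countable. Since $L$ is closed,

$$E'\subset E\cup(L\times\{0\}).\tag{8}$$

By Lemma 5.1,

$$(x,0)\in\Phi_\alpha\iff x\in Z_\alpha.\tag{9}$$

*Step 2: $\Phi^{(\alpha)}=\Phi_\alpha$.* Both families are given by unions at limit ordinals. So it suffices to prove $\Phi_\alpha'=\Phi_{\alpha+1}$. The inclusion $\supset$ is immediate.

For the converse, let $(x_l,w_l)\in\Phi_\alpha$ with $x_l\to x$ and $w_l\rightharpoonup w$. Along a subsequence, one of the following cases holds.

- All the pairs lie in $E$. Then $(x,w)\in\Phi_{\alpha+1}$ by (8), (9) and $L\subset Z_1$.
- All the $w_l$ are zero. Then $w=0$ and $x\in\operatorname{cl}Z_\alpha\subset Z_{\alpha+1}$, so (9) applies.
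- We have $x_l\in F_{i_l}$ and $0\ne w_l\in i_lA_{\gamma_{i_l}}^{(\alpha)}$. Then $i_l\le\|w_l\|$ is bounded, and we may assume that $i_l=i$ is constant. Hence $(x,w)\in F_i\times iA_{\gamma_i}^{(\alpha+1)}$.

*Step 3: the function.* Apply Theorem 4.1 to $\Phi$, with $f=\frac12\|\cdot\|^2$, $U=H\setminus\{0\}$ and $R=1$. The resulting $g$ is continuous, coercive and weakly lower semicontinuous, and it satisfies (a). We have

$$\|w\|\ge\min\{1,\|x\|/2\}\qquad\text{for all }(x,w)\in J\cup W.\tag{10}$$

Since $0\in Z_0$, Theorem 4.1(i), Step 2, (9) and (10) give $Z_\alpha(g)=Z_\alpha$. Theorem 4.1(ii), (10) and the existence of a minimizer give (b).

Let $x\in L(g)$. By Proposition 3.1 there are $(x_l,w_l)\in\partial g\subset\Phi\cup J\cup W$ converging to $(x,0)$. If infinitely many of these pairs lie in $J\cup W$, then $x=0\in L$ by (10). If infinitely many lie in $E$, then $x\in L$ by (8). Otherwise, Lemma 5.1 forces $w_l=0$ for large $l$, and so $x\in\operatorname{cl}Z_0\subset L$. Thus $L(g)\subset L$. The reverse inclusion follows from (c).

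*Step 4: proof of (c).* The constant sequence $0$ is an exact run. Let $\bar x\in L\setminus\{0\}$. By Theorem 4.1(ii) and (10), $0\notin\hat\partial^+g(\bar x)$. Hence there are $c>0$ and points $y_l$ such that, with $t_l=\|y_l-\bar x\|$,

$$0<t_l\le1/l,\qquad\theta t_l<c,\qquad g(y_l)-g(\bar x)\ge ct_l.$$

In particular, $(y_l,e/l)\in E\subset\partial g$. For fixed $l$, as $j\to\infty$,

$$g(y_l)-g(y_j)-\theta\|y_j-y_l\|^2\ \longrightarrow\ g(y_l)-g(\bar x)-\theta t_l^2>0,$$

$$\kappa\|y_j-y_l\|-\|e/j\|\ \longrightarrow\ \kappa t_l>0.$$

So, for all sufficiently large $j$, the step from $y_l$ to $y_j$ satisfies (1) and (2) with zero errors. We can therefore extract inductively a subsequence of $\{y_l\}$ which is an exact run. It converges to $\bar x$. □

**Corollary 5.1.** *On a separable infinite-dimensional $H$, each of the following situations occurs for some continuous, coercive and weakly lower semicontinuous function.*

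(i) *The limiting critical set, the set $L(g)$ and the generalized critical set are any given sets $A\subset L\subset C$, where $A\neq\emptyset$, the sets $A$ and $C$ are $F_\sigma$, and $L$ is closed.*

(ii) *There is exactly one limiting critical point, but every point of $H$ is the limit of an exact run.*

(iii) *For a given countable $\lambda$, we have $L(g)=Z_\lambda(g)=\{0\}$ and $Z_{\lambda+1}(g)=H$.*

*Proof.* For (i), take $Z_0=A$, $Z_1=C$ and $Z_\alpha=\operatorname{cl}C$ for $\alpha\ge2$. For (ii), take $A=\{0\}$ and $L=C=H$, and use (c). For (iii), take $L=Z_\alpha=\{0\}$ for $\alpha\le\lambda$ and $Z_\alpha=H$ for $\alpha>\lambda$. □

**Remark 5.1.** In (ii), the runs with limit $\bar x\ne0$ can be chosen with distinct nonzero iterates, so the stopping test of [7] is never triggered. In (iii) with $\lambda=0$, every point is generalized critical, although runs can accumulate only at the minimizer. For general $\lambda$, the maps $\partial^{(\alpha)}g$, $\alpha\le\lambda+1$, are pairwise distinct. By the last assertion of Proposition 3.2, the modulus $\mu$ in Theorem 5.1(a) cannot be replaced by a linear one.

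## 6. Noncritical limits under the Kurdyka–Łojasiewicz inequality

We say that $g$ has the *KL property with exponent $1/2$* at $a$ if there are $c,\delta>0$ such that

$$\operatorname{dist}(0,\partial g(x))\ge c\,(g(x)-g(a))^{1/2}\quad\text{whenever }x\in B(a,\delta)\text{ and }g(x)>g(a).\tag{11}$$

**Theorem 6.1.** *Let $H$ be separable and infinite-dimensional, let $e,u\in H$ be orthonormal, and put $x^k=e+2^{-k}u$ for $k\ge0$. There is a coercive, weakly lower semicontinuous and everywhere Fréchet differentiable function $g$, of class $C^\infty$ outside $\{e,x^0,x^1,\dots\}$, such that:*

(i) *$\{x^k\}$ is an exact run, with $v^{k+1}=x^k-x^{k+1}\in\partial g(x^{k+1})$;*

(ii) *$g$ has the KL property with exponent $1/2$ at every point;*

(iii) *every $w\in\partial^\circ g(e)$, and hence every $w\in\partial g(e)$, satisfies $\langle w,e\rangle\ge1/2$.*

*Thus the run converges linearly to a point which is neither limiting critical nor Clarke critical.*

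*Proof.* Put $v^k=2^{-k}u$ and $N=\{0,e,x^0,x^1,\dots\}$. Let $g=f+h$ be the function constructed in Theorem 4.1 for

$$f=\tfrac12\|\cdot\|^2,\qquad U=H\setminus N,\qquad R=1,\qquad\Phi=\{(x^k,v^k):k\ge0\}.$$

It is coercive and weakly lower semicontinuous, and it is $C^\infty$ outside $\{e,x^0,x^1,\dots\}$. By (3), at each point of $N$ the function $h$ vanishes and has Fréchet derivative zero. Hence $g$ is differentiable everywhere. Estimate (10) holds as before.

(i) We have $(x^k,v^k)\in\Phi\subset\partial g$ and $v^{k+1}=x^k-x^{k+1}$. Moreover,

$$g(x^k)-g(x^{k+1})=\tfrac12(4^{-k}-4^{-k-1})=\tfrac32\|x^{k+1}-x^k\|^2.$$

So (1) and (2) hold with $\theta=3/2$, $\kappa=1$ and zero errors.

(ii) Recall that $\partial g\subset\Phi\cup J\cup W$. First let $a=0$. For $\|x\|<1$ we have $\Phi(x)=\emptyset$, so (10) gives $\operatorname{dist}(0,\partial g(x))\ge\|x\|/2$. By (3), $g(x)-g(0)\le\frac32\|x\|^2$. This proves (11).

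Now let $a\ne0$. Near $a$, the subgradients coming from $J\cup W$ are bounded away from zero by (10), and $g$ is bounded. So only the pairs $(x^k,v^k)$ need to be checked. If $a\ne e$, a small ball around $a$ contains no $x^k$ other than possibly $a$ itself. If $a=e$, then $\|v^k\|^2=2(g(x^k)-g(e))$. Thus (11) holds in both cases.

(iii) Since $e\notin U$ and $e\notin\operatorname{dom}\Phi$, we have

$$\partial g(e)\subset J(e)=\{w:\langle w,e\rangle\ge1/2\}.$$

By Proposition 2.2, it remains to prove that $\langle z,e\rangle\ge0$ for $z\in\partial^\infty g(e)$. Let $t_lz_l\rightharpoonup z$, where $t_l\downarrow0$, $y_l\to e$ and $(y_l,z_l)\in\hat\partial g\subset J\cup W$. We use the notation of the proof of Theorem 4.1.

If infinitely many pairs lie in $J$, then $\langle t_lz_l,y_l\rangle\ge0$ along them, and the claim follows. If infinitely many lie in one bounded set $W_n$, then $z=0$.

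Otherwise, $(y_l,z_l)\in W_{n_l}$ for large $l$, with $n_l\to\infty$. By the form of the paths,

$$z_l=s_lp_{n_l}+(1-s_l)w_{n_l}+\tau_lu_{n_l}+o(1),\qquad s_l\in[0,1],\quad\tau_l\ge0.$$

Taking the inner product with $u_{n_l}$ shows that $t_l\tau_l$ is bounded. Hence $t_l\tau_lu_{n_l}\rightharpoonup0$. Since $\|w_n\|\le1$, we obtain $t_ls_lp_{n_l}\rightharpoonup z$. Finally, $\langle p_n,a_n\rangle>0$ and $a_{n_l}\to e$. Therefore $\langle z,e\rangle\ge0$. □

**Remark 6.1.** The sequence in Theorem 6.1 satisfies the proximal inclusion $0\in\partial g(x^{k+1})+x^{k+1}-x^k$ exactly. It is admissible for the inexact proximal method [7, Algorithm 3] with zero errors, and it never triggers the stopping test.

**Remark 6.2.** In the numbering of its arXiv version, Lemma 1 of [10] states that $0\in\partial g(x)$ whenever $x^k\to x$, $g(x^k)\to g(x)$ and $\liminf_k\operatorname{dist}(0,\partial g(x^k))=0$. Theorem 1 of that paper concludes that the limits of its abstract descent method are limiting critical when $g$ is a KL function.

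Theorem 6.1 satisfies the hypotheses of both statements, so these conclusions fail in infinite dimensions. The example does not affect the convergence and finite length assertions of [10]. Limiting criticality does hold when $\dim H<\infty$ or $g$ is locally Lipschitz, by Proposition 3.2. It also holds when the $v^k$ are Fréchet subgradients, as happens when the proximal subproblems are minimized exactly.

## 7. Conclusions

For continuous, coercive and weakly lower semicontinuous functions on a separable infinite-dimensional Hilbert space, we have determined all possible configurations of the limiting critical points, the accumulation points of the abstract epsilon-descent algorithm, and the generalized critical points of every order. Apart from nonemptiness, they obey only the conditions (C1)–(C3).

This clarifies the role of the generalized limit subdifferential in [7]. Some enlargement of the limiting critical set is unavoidable, even for error-free runs on differentiable KL functions. The enlargement given by $\bar\partial g$ can nevertheless be the whole space when only the minimizer is attainable. For continuous functions, the exact condition on an accumulation point is $(\bar x,0)\in\operatorname{cl}\partial g$.

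Our results concern strong accumulation points in separable spaces. We have not characterized the possible sets of weak accumulation points.
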